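\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\prb}{\mathbb{P}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ee}{\mathrm{e}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp Consistency Conditions and Exact Error Exponents\\ for Joint Community Detection with Node Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The joint community detection criterion of Zhang, Levina and Zhu reweights the edges of a network by learned feature similarities. It is known to be weakly consistent when the influence of the features vanishes and the network is strongly assortative. We study the criterion when the influence of the features does not vanish. For every size exponent $\alpha\in(0,1)$ we find the exact limits on assortativity and on feature influence within which it is consistent for all bounded features, and for $\alpha=1$ we find the exact limit on assortativity. Within these limits the error is exponentially small in the average degree, even for features of arbitrary dimension chosen after seeing the network. For a given feature distribution we obtain the exact error exponent and the threshold for exact recovery. The guarantees also hold for label switching from any consistent start.
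\end{abstract}

Community detection under the stochastic block model \cite{Holland} is well understood when only the edges are observed. There are general consistency theorems for modularity-type criteria \cite{BC,ZLZ12}. The exact recovery threshold \cite{AS} and the minimax error exponent \cite{ZZ} are known, and efficient algorithms attain them \cite{AS,Gao,Liu}.

For networks with node features, guarantees are available for covariate-assisted spectral clustering \cite{Bink}, convex relaxation \cite{YS} and likelihood methods \cite{WF}. Sharp results cover Gaussian features \cite{Desh,AFW,Braun} and more general attribute distributions \cite{Drev,Asadi}, with edges and features independent given the labels. These results do not apply to the model-free joint community detection criterion (JCDC) of Zhang, Levina and Zhu \cite{ZLZ}, in which the features multiply the edges and each community learns its own coefficients. To our knowledge, the best guarantee for JCDC is still Theorem 1 of \cite{ZLZ}. It gives weak consistency, without a rate, when between-community edge probabilities are at most $\alpha/(2(K-1))$ times the within-community ones. It also requires a tuning parameter to diverge, so that all edge weights become asymptotically equal and the features drop out.

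Here we remove the last requirement, replace the assortativity condition by a sharp one, and determine the error rate. Theorem \ref{thm1} treats arbitrary bounded features and contains the theorem of \cite{ZLZ}. Theorem \ref{thm2} gives the exact error exponent for a given feature distribution, and allows the edge probabilities to depend on the features. Theorem \ref{thm3} shows in what sense Theorem \ref{thm1} cannot be improved. The new difficulty is that a labeling can adapt to the features. Even pure noise features can then make it profitable to split a true community.

\section{The joint community detection criterion}

Let $A$ be the adjacency matrix of an undirected graph without loops on $V=\{1,\dots,n\}$, and fix $K\ge2$ and $0<\alpha\le1$. A labeling $e\in\{1,\dots,K\}^n$ defines communities $\E_k=\{i:e_i=k\}$. Each pair of nodes has a vector $\phi_{ij}=\phi_{ji}\in\mathbb R^p$ of similarities between their features $f_i$ and $f_j$. The criterion of \cite{ZLZ} is
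\begin{equation}
R(e,\beta)=\sum_{k=1}^K\frac1{|\E_k|^\alpha}\sum_{i,j\in\E_k}A_{ij}\left(w_n-\ee^{-\langle\phi_{ij},\beta_k\rangle}\right),
\end{equation}
where empty communities contribute zero. The larger $w_n$ is, the less the features matter. The true labeling is $c$, with communities $\CC_k$. The error $d(e,c)$ is the fraction of nodes on which $e$ and $c$ differ, minimized over permutations of the labels. An estimator $\hat e$ is consistent if $d(\hat e,c)\to0$ in probability.

\section{Estimation}\label{sec:est}

Our results do not require global maximization. We call $(\hat e,\hat\beta)$ a \emph{JCDC estimator} if
\begin{align}
R(\hat e,\hat\beta)&\ge(1-o_p(1))\max_\beta R(c,\beta),\label{E1}\\
\max_{e'}R(e',\hat\beta)&\le(1+o_p(1/n))\,R(\hat e,\hat\beta),\label{E2}
\end{align}
where $e'$ ranges over labelings that differ from $\hat e$ at one node. Every global maximizer of $R$ qualifies.

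So does the output of the following variant of the label switching in \cite{ZLZ}. Start from any consistent labeling and maximize over $\beta$, which is a concave problem. Then switch single labels as long as some switch multiplies $R$ by more than $1+1/(n\log n)$. This stops after $O_p(n\log n)$ switches. Both claims are verified after Lemma \ref{lem:count}.

\section{Consistency}

\subsection{Arbitrary features}

Let the $A_{ij}$, $i<j$, be independent with $\prb(A_{ij}=1)=\rho_nP_{c_ic_j}$. Here $P$ is a fixed symmetric nonnegative matrix with positive diagonal and largest entry $\bar P$. Write $\lambda=n\rho_n$ and $q=2-\alpha$. We use the following conditions throughout.
\begin{enumerate}
\item We have $\|\phi_{ij}\|_2\le M_\phi$, and each $\beta_k$ ranges over the ball $\|\beta_k\|_2\le M_\beta$. With $M=M_\phi M_\beta>0$, we have $w_n>\ee^M$ and $w_n\to w\in[\ee^M,\infty]$.
\item We have $|\CC_k|/n\to\pi_k\ge\pi_0>0$ for all $k$, and $\lambda\to\infty$.
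\end{enumerate}
After division by $w_n$, the smallest possible edge weight, the weight at $\beta=0$ and the largest possible weight converge to
\[
L=1-\ee^M/w,\qquad B=1-1/w,\qquad U=1-\ee^{-M}/w .
\]
Define $m(y,x)=\min_{0\le s\le1}\{y^2\ee^{-sx}+(1-y^2)\ee^{sM}\}$ and, for $\alpha<1$,
\begin{equation}\label{walpha}
w_\alpha=\sup_{1/2\le y<1,\ 0\le x\le M}\frac{m(y,x)-\ee^{-x}y^q-\ee^{-M}(1-y)^q}{1-y^q-(1-y)^q}.
\end{equation}
This constant depends only on $\alpha$ and $M$. It is finite, and Section A.1 bounds it in closed form.
\begin{enumerate}\setcounter{enumi}{2}
\item One of the following holds.
\begin{enumerate}
\item $\alpha<1$, $w>w_\alpha$, and $P_{kl}\le r\min(P_{kk},P_{ll})$ for all $k\ne l$, where
\[
\frac UB\,r\le\frac\alpha2\qquad\text{and}\qquad\frac UB\,r<\frac{K^\alpha-1}{K-1}.
\]
\item $\alpha=1$, $\gamma:=\min_{k\ne l}(P_{kk}+P_{ll}-2P_{kl})>0$, and $w>\ee^{-M}+6\bar P\sinh(M)/(\gamma\pi_0)$.
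\end{enumerate}
\end{enumerate}
In 3(a), the bound on $w$ prevents splitting of communities and the bounds on $r$ prevent merging. Put $\theta^0_{ab}=\alpha(BP_{bb}\pi_b^{1-\alpha}-UP_{aa}\pi_a^{1-\alpha})$ and
\begin{equation}\label{J0}
J_0=\min_{a\ne b}\ \sup_{t\ge0}\left\{t\theta^0_{ab}+\pi_aP_{aa}\left(1-\ee^{-2tL\pi_a^{-\alpha}}\right)+\pi_bP_{ab}\left(1-\ee^{2tU\pi_b^{-\alpha}}\right)\right\}.
\end{equation}

\begin{theorem}[Consistency for arbitrary features]\label{thm1}
Assume conditions 1--3. The dimension $p$ may depend on $n$ in any way, and the $\phi_{ij}$ may depend arbitrarily on $A$ and $c$. Then $J_0>0$, and every JCDC estimator satisfies
\[
\prb\left(d(\hat e,c)\le\ee^{-J'n\rho_n}\right)\to1\qquad\text{for all }J'<J_0 .
\]
In particular, $\prb(d(\hat e,c)=0)\to1$ if $\liminf J_0n\rho_n/\log n>1$.
\end{theorem}

Theorem 1 of \cite{ZLZ} assumes $w_n\rho_n\to\infty$ and $r\le\alpha/(2(K-1))$. The first assumption gives $w=\infty$ and $U=B=1$. The second then implies condition 3, because $K^\alpha-1\ge\alpha\log K>\alpha/2$. Convergence of the community proportions can be arranged along subsequences, so that theorem is a special case.

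\subsection{A given feature distribution}\label{sec:given}

We now fix $p$ and allow a more general network model. Node $i$ has a type $z_i=(c_i,\xi_i)$, where the $\xi_i\sim F_{c_i}$ are independent. The variable $\xi_i$ contains $f_i$ and may contain unobserved quantities such as a degree parameter. Given the types, edges are independent with probabilities $\rho_nP(z_i,z_j)$, and $\phi_{ij}=\phi(z_i,z_j)$. The laws $F_k$ and the symmetric measurable functions $P$ and $\phi$ are fixed. We assume $0\le P\le\bar P$, $\|\phi\|_2\le M_\phi$, and that $P$ has positive mean within each community. Let $\mu=\sum_k\pi_k\,\delta_k\otimes F_k$.

A \emph{soft partition} is a tuple $h=(h_1,\dots,h_K)$ of nonnegative measurable functions of $z$ that sum to one, identified up to $\mu$-null sets. The true partition $h^*$ consists of the indicators of the communities. With $W(z,z';\beta_k)=1-\ee^{-\langle\phi(z,z'),\beta_k\rangle}/w$, set
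\[
H(h_k,\beta_k)=\iint h_k(z)h_k(z')P(z,z')W(z,z';\beta_k)\,\mu(dz)\mu(dz'),\qquad
G(h,\beta)=\sum_{k=1}^K\frac{H(h_k,\beta_k)}{(\int h_k\,d\mu)^\alpha},
\]
and $G(h)=\max_\beta G(h,\beta)$, with $0/0=0$. Let $\beta^*$ maximize $G(h^*,\cdot)$ and put $H_k^*=H(h_k^*,\beta_k^*)$. For $z$ in community $a$ and $b\ne a$, define
\begin{align}
g_{ab}(z,z')&=2\pi_b^{-\alpha}h_b^*(z')W(z,z';\beta_b^*)-2\pi_a^{-\alpha}h_a^*(z')W(z,z';\beta_a^*),\nonumber\\
\theta_{ab}&=\alpha\left(\pi_b^{-1-\alpha}H_b^*-\pi_a^{-1-\alpha}H_a^*\right),\nonumber\\
\Lambda_{z,b}(t)&=\int P(z,z')\left(\ee^{tg_{ab}(z,z')}-1\right)\mu(dz')-t\theta_{ab},\label{Lambda}\\
J&=\min_{a\ne b}\ \operatorname*{ess\,inf}_{z\sim\delta_a\otimes F_a}\ \sup_{t\ge0}\{-\Lambda_{z,b}(t)\}.\nonumber
\end{align}
We say that JCDC \emph{fails} if, for some $\delta>0$, with probability tending to one every global maximizer of $R$ has $d(\hat e,c)\ge\delta$.

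\begin{theorem}[Exact error exponent]\label{thm2}
Assume this model and conditions 1 and 2.
\begin{enumerate}
\item[(i)] If $h^*$ is the only maximizer of $G$ up to permutation, every JCDC estimator is consistent. If $h^*$ is not a maximizer, JCDC fails.
\item[(ii)] Suppose that $\inf P>0$, that $w>\ee^M$, and that $\beta^*$ is unique or $w=\infty$. Then every consistent JCDC estimator satisfies $\prb(d(\hat e,c)\le\ee^{-J'\lambda})\to1$ for all $J'<J$. If also $\lambda=O(\log n)$ and $\limsup J\lambda/\log n<1$, then
\[
\frac{\log d(\hat e,c)}{n\rho_n}\to-J\qquad\text{in probability}.
\]
\end{enumerate}
\end{theorem}

In the setting of (ii) with $n\rho_n/\log n\to\ell\in(0,\infty)$, the probability of exact recovery therefore tends to one if $J\ell>1$ and to zero if $J\ell<1$. By strict concavity, $\beta^*$ is unique when $w<\infty$ and $\ep[\phi\phi^\top]$ is nonsingular within each community.

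\begin{theorem}[Sharpness]\label{thm3}
Consider the block model under conditions 1 and 2. In each statement the features can be taken finitely valued, independent of $A$ and i.i.d.\ within communities, with $p=1$.
\begin{enumerate}
\item[(i)] Let $\alpha<1$, $P_{kk}=1$ and $P_{kl}=r\ge0$ for $k\ne l$. If $w<w_\alpha$, or if $Ur/B>\min\{\alpha/2,(K^\alpha-1)/(K-1)\}$, then JCDC fails for some $\pi$ and some features.
\item[(ii)] Let $\alpha=1$. If $\gamma<0$, then JCDC with $\phi\equiv0$ fails for all $\pi$ and $w$. For every $P$ and every $w<\infty$, it fails for some $\pi$ and some features.
\item[(iii)] If condition 3 holds and $P$ has positive entries, then for every $\epsilon>0$ there are features to which Theorem \ref{thm2}(ii) applies with $J\le J_0+\epsilon$.
\end{enumerate}
\end{theorem}

Thus all three bounds in 3(a) are exact, the bound on $w$ in 3(b) must depend on $\pi_0$, and $J_0$ is the exact worst-case exponent. All proofs are in the Appendix.

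\section{Examples}

\subsection{The planted partition model}
Let $\alpha=1$, $\pi_k=1/K$, $P_{kk}=p_1$ and $P_{kl}=p_2$ for $k\ne l$, with $p_1>p_2>0$. If $w_n\to\infty$, however slowly, then $J_0=(\sqrt{p_1}-\sqrt{p_2})^2/K$. For $\rho_n\to0$ this is the minimax exponent of the block model \cite{ZZ}, and it gives the optimal exact recovery threshold \cite{AS}. JCDC attains both for all $p_1>p_2$, whatever the features. The condition in \cite{ZLZ} is $p_1>2(K-1)p_2$.

Now let $w$ be finite and satisfy 3(b). Suppose the features are i.i.d.\ noise, with $\ep\phi=0$ and $\ep[\phi\phi^\top]$ nonsingular. Jensen's inequality gives $\beta^*=0$, and again $J=(\sqrt{p_1}-\sqrt{p_2})^2/K$. Centered noise similarities therefore cost nothing in the exponent.

\subsection{Communities that need both data sources}
Let $\alpha=1$ and $\ee^M<w<\infty$, and index $K=4$ communities by two bits. Let $P_{ab}=p_1$ if the first bits agree and $P_{ab}=p_2\in(0,p_1)$ otherwise. Let $f_i$ be the second bit and $\phi_{ij}=M_\phi1\{f_i=f_j\}$. Neither the network nor the features alone identify the communities. The choice $\beta_k=M_\beta$ is optimal for every $h$. It turns $P$ into a matrix $Q$ with diagonal entries $p_1U$ and strictly smaller off-diagonal entries. By identity \eqref{identity} applied to $Q$, the only maximizer of $G$ is $h^*$. Also $-\Lambda_{z,b}'(0)=Q_{aa}+Q_{bb}-2Q_{ab}>0$. Hence $J>0$, and JCDC finds all four communities with exponentially small error.

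\section{Discussion}

The sharpness statements above concern JCDC. We do not claim that $J$ is the best exponent among all procedures, except in the planted partition model with uninformative features. Our results leave open the case in which $h^*$ ties with another maximizer of $G$, as well as the equality cases of the strict inequalities in condition 3. The constant in 3(b) has not been optimized. As in the theorem of \cite{ZLZ}, $K$ is fixed and the similarities are only assumed bounded. Restricting to standardized similarities could enlarge the consistency region, and Theorem \ref{thm2}(i) reduces that question to the study of $G$.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{A.1 \ \ Choice of tuning parameters}

Let $\alpha<1$ and $N(y)=1-y^q-(1-y)^q$. We show that
\begin{equation}\label{wbounds}
\frac{2\ee^M-\alpha\ee^{-M}}{2-\alpha}\le w_\alpha\le\ee^{-M}+\frac{1-\ee^{-M}}{N\left(1/(2\ee^M+2)\right)} .
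\end{equation}
For the lower bound, take $x=M$ and let $y\to1$ in \eqref{walpha}. The minimum defining $m$ is then attained at $s=1$, and a first-order expansion in $1-y$ gives the stated limit. For the upper bound, the choices $s=0$ and $s=1$ show that the ratio in \eqref{walpha} is at most
\[
\ee^{-M}+\min\{1-\ee^{-M},\,2(1-y)(\ee^M-\ee^{-M})\}/N(y).
\]
On $[1/2,1)$ the function $N$ decreases, and $N(y)/(1-y)$ increases by concavity. The bound is therefore largest where the two entries of the minimum agree, at $1-y=1/(2\ee^M+2)$.

The lower bound shows that $w>w_\alpha$ implies $2L>\alpha U$. The upper bound gives $w_\alpha<4.8$ for $M=1$ and $\alpha=1/2$. With these values and $K=10$, Theorem \ref{thm1} applies with the fixed value $w_n=5$ and $r=0.2$. The earlier theorem needs $w_n\rho_n\to\infty$ and $r\le1/36$.

\section*{A.2 \ \ Proofs}

Write $\bar R=R/(w_n\rho_nn^{2-\alpha})$ and $W_{ij}(\beta_k)=1-\ee^{-\langle\phi_{ij},\beta_k\rangle}/w_n\in[0,1]$, so that
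\[
\bar R(e,\beta)=\sum_k\left(\frac{|\E_k|}n\right)^{-\alpha}\frac1{n\lambda}\sum_{i,j\in\E_k}A_{ij}W_{ij}(\beta_k).
\]
Let $A(S,S')=\sum_{i\in S,j\in S'}A_{ij}$, $A(S)=A(S,S)$, $D_i(S)=A(\{i\},S)$, $D_i=D_i(V)$ and $Y_i=1+D_i/\lambda$. For $u\in[0,\infty)^K$ write $|u|=\sum_au_a$. Constants $C$ do not depend on $n$, and ``w.h.p.'' means with probability tending to one. All $o_p(1)$ terms are uniform over nodes, sets, labelings and coefficients. The block model is the case $z_i=c_i$ of the network model in Section \ref{sec:given}. Lemmas \ref{lem:count}--\ref{lem:upper} use nothing about the similarities beyond condition 1.

The comparison with a population criterion follows the strategy of \cite{BC,ZLZ12,ZLZ}. We begin with a discrepancy bound of a standard kind; see for example \cite{FO}.

\begin{lemma}\label{lem:count}
If $\lambda\to\infty$, then $\displaystyle\eta_n:=\max_{S\ne\emptyset}\frac{|A(S)-\ep[A(S)\mid z_1,\dots,z_n]|}{\lambda|S|}=o_p(1)$.
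\end{lemma}

\begin{proof}
Condition on the types, fix $\eta>0$, and put $\delta=\min\{\ee^{-2},(\eta/(\ee\bar P))^2\}$. If $|S|=s$, then $A(S)/2$ is a sum of independent Bernoulli variables with mean at most $\bar P\lambda s^2/(2n)$. For $s\le\delta n$, only an upward deviation of $A(S)$ can exceed $\eta\lambda s$. By Chernoff's bound its probability is at most
\[
(\ee\bar Ps/(\eta n))^{\eta\lambda s/2}\le(s/n)^{\eta\lambda s/4}.
\]
There are at most $(n/s)^{2s}$ sets of size $s$, so the total probability is at most $\sum_{s\ge1}\delta^{s(\eta\lambda/4-2)}\to0$. For $s>\delta n$, Bernstein's inequality gives probability at most $2\ee^{-n\lambda/C}$ for each of at most $2^n$ sets.
\end{proof}

For disjoint sets we apply the lemma through $2A(S,S')=A(S\cup S')-A(S)-A(S')$. It also gives, for all $S$,
\begin{equation}\label{small}
A(S)\le\lambda|S|\left(\bar P|S|/n+\eta_n\right),\qquad\sum_{i\in S}D_i\le A(V)-A(V\setminus S)\le2\lambda(\bar P|S|+n\eta_n).
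\end{equation}
By the first bound, the $k$th term of $\bar R$ is at most $\bar P|\E_k|/n+\eta_n$, so $\max\bar R=O_p(1)$. Hence \eqref{E1} and \eqref{E2} hold for $\bar R$ with additive errors $o_p(1)$ and $o_p(1/n)$. By the second bound,
\begin{equation}\label{near}
\sup_\beta|\bar R(e,\beta)-\bar R(c,\beta)|=o_p(1)\quad\text{if $e$ and $c$ differ at $o_p(n)$ nodes.}
\end{equation}
Moreover, $\bar R(c,0)$ has a positive limit in probability. So the procedure of Section \ref{sec:est} satisfies \eqref{E1} from the start, and it can increase $R$ only by a factor $O_p(1)$. It therefore stops after $O_p(n\log n)$ switches, at a point satisfying \eqref{E2}.

The next lemma controls merging. Its reduction to vectors with two distinct values is the one used for information diagrams \cite{HT}.

\begin{lemma}\label{lem:merge}
Let $\alpha<1$, $0\le t\le\alpha/2$ and $t<(K^\alpha-1)/(K-1)$. For $Q_1,\dots,Q_K>0$ and $u\in[0,\infty)^K$,
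\[
\sum_aQ_au_a^2+t\sum_{a\ne b}\min(Q_a,Q_b)u_au_b\le|u|^\alpha\sum_aQ_au_a^q .
\]
The inequality is strict if $u$ has at least two positive entries.
\end{lemma}

\begin{proof}
First let all $Q_a=1$ and, by homogeneity, $|u|=1$. Put $\psi(s)=s^q-(1-t)s^2$. The function $\Psi(u)=\sum_a\psi(u_a)-t$ vanishes at the vertices of the simplex, and we must show that it is positive elsewhere. Otherwise it has a global minimizer $u$ with $\Psi(u)\le0$ and $k\ge2$ positive entries.

The derivative $\psi'$ is equal at all these entries and is strictly concave, so they take at most two values. If they take two, Rolle's theorem gives $\psi''<0$ at the larger one, which by minimality occurs only once. So the positive entries are $1-(k-1)s,s,\dots,s$ for some $s\in(0,1/k]$. Let $\chi(s)$ be the value of $\Psi$ along this curve. Then
\[
\chi'(s)=(k-1)(1-ks)\zeta(s),\qquad\zeta(s)=-\int_0^1\psi''(s+v(1-ks))\,dv .
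\]
Since $-\psi''$ is strictly concave, so is $\zeta$, and $\zeta(0)=\alpha-2t\ge0$. Thus $\chi$ first strictly increases and then strictly decreases, where either phase may be absent. Now $\chi(0)=0$ and $\chi(1/k)=(k^\alpha-1-t(k-1))/k>0$, because $(k^\alpha-1)/(k-1)$ decreases in $k$. Hence $\chi>0$ on $(0,1/k]$, a contradiction.

For general $Q$, apply this case to the vector $(u_a1\{Q_a>v\})_a$, whose sum is at most $|u|$, and integrate over $v>0$. The range $v<\min_aQ_a$ gives strictness.
\end{proof}

We next reduce the problem with arbitrary features to one in finite dimension. Let $y$ be a nonnegative $K\times K$ matrix with unit column sums and let $x\in[0,M]^{K\times K}$. Put $u_{ka}=\pi_ay_{ka}$, $u_k=(u_{ka})_a$ and $v_{ka}=1-\ee^{-x_{ka}}/w\in[B,U]$. Define
\begin{equation}\label{Delta}
\Delta(y,x)=\sum_aP_{aa}\pi_a^q\left(1-\frac{\min_km(y_{ka},x_{ka})}w\right)-\sum_k\frac{\sum_aP_{aa}v_{ka}u_{ka}^2+U\sum_{a\ne b}P_{ab}u_{ka}u_{kb}}{|u_k|^\alpha}.
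\end{equation}
This is a continuous function on a compact set.

\begin{lemma}\label{lem:reduce}
Assume the block model and conditions 1 and 2. For each $(e,\beta)$, with $y_{ka}=|\E_k\cap\CC_a|/|\CC_a|$, there is an $x\in[0,M]^{K\times K}$ such that
\[
\max_{\beta'}\bar R(c,\beta')-\bar R(e,\beta)\ge\Delta(y,x)-o_p(1).
\]
\end{lemma}

\begin{proof}
Let $S_{ka}=\E_k\cap\CC_a$. Let $\nu_{ka}$ be the average of $\ee^{-\langle\phi_{ij},\beta_k\rangle}$ over the edges within $S_{ka}$, or $1$ if there are none. Take $x_{ka}=\max(0,-\log\nu_{ka})$. By Lemma \ref{lem:count},
\[
A(S_{ka},S_{kb})/(n\lambda)=P_{ab}|S_{ka}||S_{kb}|/n^2+o_p(1)|\E_k|/n .
\]
The error remains $o_p(1)$ after division by $(|\E_k|/n)^\alpha$. The average of $W_{ij}(\beta_k)$ over edges within $S_{ka}$ is at most $v_{ka}+o(1)$, and every weight is at most $U+o(1)$. So $\bar R(e,\beta)$ is at most the second sum in \eqref{Delta} plus $o_p(1)$. Here uniform continuity lets us replace $|\CC_a|/n$ by $\pi_a$.

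The terms of $\bar R(c,\beta')$ can be maximized separately. Fix $a$ and $k$. If $x_{ka}>0$, take $\beta'_a=s\beta_k$ with $s\in[0,1]$. By Jensen's inequality, the average of $\ee^{-\langle\phi_{ij},\beta_a'\rangle}$ over edges within $S_{ka}$ is at most $\nu_{ka}^s=\ee^{-sx_{ka}}$. On the other edges within $\CC_a$ this quantity is at most $\ee^{sM}$. By Lemma \ref{lem:count}, the best $s$ makes the $a$th term at least
\[
P_{aa}\pi_a^q\left(1-m(y_{ka},x_{ka})/w\right)-o_p(1).
\]
If $x_{ka}=0$, then $m(y_{ka},0)=1$ and $\beta_a'=0$ gives the same bound. Choose the best $k$ for each $a$.
\end{proof}

\begin{lemma}\label{lem:gap}
Under condition 3, $\Delta(y,x)>0$ whenever $y$ is not a permutation matrix.
\end{lemma}

\begin{proof}
\emph{Case 3(a).} Apply Lemma \ref{lem:merge} to each $u_k$, with $Q_a=P_{aa}v_{ka}\ge BP_{aa}$ and $t=Ur/B$. Since $UP_{ab}\le t\min(Q_a,Q_b)$, we get
\begin{equation}\label{braces}
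\Delta\ge\sum_aP_{aa}\pi_a^q\Big\{1-\min_km(y_{ka},x_{ka})/w-\sum_kv_{ka}y_{ka}^q\Big\},
\end{equation}
with strict inequality if some row of $y$ has two positive entries. Fix $a$, let $\bar y$ be the largest entry of column $a$, and let $\bar x$ be the corresponding entry of $x$. The expression in braces is at least
\[
\Phi(\bar y,\bar x):=1-m(\bar y,\bar x)/w-(1-\ee^{-\bar x}/w)\bar y^q-U(1-\bar y)^q .
\]
If $\bar y=1$, this is zero. If $1/2\le\bar y<1$, it is at least $N(\bar y)(1-w_\alpha/w)>0$ by \eqref{walpha}. If $\bar y<1/2$, use instead $m\le1$ and $\sum_ky_{ka}^q\le2^{1-q}$. The expression in braces is then at least $B-2^{1-q}U$, which equals $\Phi(1/2,M)>0$ because $m(1/2,M)=1$. A matrix $y$ that is not a permutation has two positive entries in some row or column, so $\Delta>0$.

\emph{Case 3(b).} The bound on $w$ says that
\begin{equation}\label{b}
3(U-L)\bar P<U\gamma\pi_0\le U\gamma/2 .
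\end{equation}
Let $g_0=\sum_aP_{aa}\pi_a$. Expanding gives an identity familiar from kernel $k$-means \cite{DGK}:
\begin{equation}\label{identity}
\Delta_0:=g_0-\sum_k\frac{u_k^\top Pu_k}{|u_k|}=\sum_k\frac1{2|u_k|}\sum_{a\ne b}u_{ka}u_{kb}(P_{aa}+P_{bb}-2P_{ab}).
\end{equation}
Hence $\Delta_0\ge\gamma\kappa/2$, where $\kappa=\sum_k(|u_k|-\max_au_{ka})$. For each $k$ choose a maximizing index $a(k)$. If some community is never chosen, then $\kappa\ge\pi_0$. Using $m\le1$ and \eqref{b},
\[
\Delta\ge Bg_0-U(g_0-\Delta_0)\ge U\gamma\pi_0/2-(U-L)\bar P>0 .
\]
Otherwise relabel so that $a(k)=k$, and note that $\kappa=1-\sum_au_{aa}>0$. Taking $s=1$ in $m$ gives $1-m(y_{aa},x_{aa})/w\ge y_{aa}^2v_{aa}+(1-y_{aa}^2)L$. Bounding $v_{ka}$ by $U$ for $k\ne a$, we obtain
\[
\Delta\ge U\Delta_0-\sum_aP_{aa}\left\{(U-L)\pi_a(1-y_{aa}^2)+(U-v_{aa})\left(\frac{u_{aa}^2}{\pi_a}-\frac{u_{aa}^2}{|u_a|}\right)\right\}.
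\]
Here $\pi_a(1-y_{aa}^2)\le2(\pi_a-u_{aa})$. The last parenthesis is at most $u_{aa}-u_{aa}^2/|u_a|\le|u_a|-u_{aa}$. Therefore $\Delta\ge\{U\gamma/2-3(U-L)\bar P\}\kappa>0$.
\end{proof}

We turn to the error rate. The reduction to single-node statistics is in the spirit of the analyses of local refinement in \cite{Gao,Liu}. In the next two lemmas, conditions 1 and 2 hold and $(\hat e,\hat\beta)$ is a consistent JCDC estimator. We label it so that $S=\{i:\hat e_i\ne c_i\}$ has size $nd(\hat e,c)=o_p(n)$. Put
\[
\hat H_k=\frac1{n\lambda}\sum_{i,j\in\CC_k}A_{ij}W_{ij}(\hat\beta_k),\qquad
s_{ik}=\frac2{\pi_k^\alpha\lambda}\sum_{j\in\CC_k}A_{ij}W_{ij}(\hat\beta_k)-\frac{\alpha\hat H_k}{\pi_k^{1+\alpha}} .
\]

\begin{lemma}\label{lem:switch}
For all $i$ and $l$, we have $s_{il}-s_{i\hat e_i}\le CD_i(S)/\lambda+o_p(1)Y_i$.
\end{lemma}

\begin{proof}
Let $E=\{j\ne i:\hat e_j=k\}$ and $x=|E|/n$, and put
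\[
H_E=\frac1{n\lambda}\sum_{j,j'\in E}A_{jj'}W_{jj'}(\hat\beta_k),\qquad t=\frac1\lambda\sum_{j\in E}A_{ij}W_{ij}(\hat\beta_k).
\]
Adding $i$ to $E$ changes the $k$th term of $n\bar R$ by
\[
n\left\{\frac{H_E+2t/n}{(x+1/n)^\alpha}-\frac{H_E}{x^\alpha}\right\}=\frac{2t}{(x+1/n)^\alpha}-\frac{\alpha H_E}{\tilde x^{1+\alpha}}
\]
for some $\tilde x\in[x,x+1/n]$. We have $x=\pi_k+o_p(1)$, and $H_E=\hat H_k+o_p(1)=O_p(1)$ by \eqref{small}. Replacing $E$ by $\CC_k$ changes $t$ by at most $D_i(S)/\lambda$. So the display is within $CD_i(S)/\lambda+o_p(1)Y_i$ of $s_{ik}$. Moving $i$ to community $l$ changes $n\bar R$ by the value of the display for $k=l$ minus its value for $k=\hat e_i$. By \eqref{E2}, this change is at most $o_p(1)$.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $g_{ab}$ be any bounded measurable functions and $\theta_{ab}$ any constants. Define $\Lambda_{z,b}$ by \eqref{Lambda}, and for $i\in\CC_a$ and $b\ne a$ put
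\[
X_{ib}=\lambda^{-1}\sum_jA_{ij}g_{ab}(z_i,z_j)-\theta_{ab}.
\]
Suppose that $s_{ib}-s_{ic_i}\le X_{ib}+o_p(1)Y_i$. Suppose also that, for some $T<\infty$, $\min_{0\le t\le T}\Lambda_{z,b}(t)\le-J'$ for almost every $z$ and every $b$ other than the community of $z$. Then for each $\epsilon>0$, w.h.p.\ $|S|\le n\ee^{-(J'-\epsilon)\lambda}$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:switch} with $l=c_i$ and sum over $i\in S$. By \eqref{small}, $\sum_{i\in S}D_i(S)=A(S)=o_p(1)\lambda|S|$. Hence $\sum_{i\in S}X_{i\hat e_i}\ge-o_p(1)\sum_{i\in S}Y_i$. Fix $\eta\in(0,1)$ and let $Z_{ib}=X_{ib}+2\eta Y_i$. Since $Y_i\ge1$, w.h.p.
\begin{equation}\label{selfbound}
\eta|S|\le\sum_{i\in S}Z_{i\hat e_i}\le\sum_{i=1}^n\sum_{b\ne c_i}(Z_{ib})_+ .
\end{equation}
The right side does not involve the estimator. Given $z_i=z$, the pairs $(A_{ij},z_j)$, $j\ne i$, are independent. Choose $t\in[0,T]$ with $\Lambda_{z,b}(t)\le-J'$. Using $1+v\le\ee^v$ in each factor of the moment generating function,
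\[
\ep[(Z_{ib})_+\mid z_i=z]\le\frac{\ep[\ee^{(t+\eta)\lambda Z_{ib}}\mid z_i=z]}{\eta\lambda}\le\frac{\exp\{\lambda(-J'+C\eta+o(1))\}}{\eta\lambda}.
\]
This holds uniformly in $z$, with $C$ independent of $\eta$. Take $C\eta<\epsilon/2$ and apply Markov's inequality to the right side of \eqref{selfbound}.
\end{proof}

The last lemma identifies the limit of the criterion for a given feature distribution. It uses step-function approximation, as in the theory of graph limits \cite{Lov}. Put $d(h,h^*)=1-\max_\sigma\sum_k\int h_{\sigma(k)}h_k^*\,d\mu$, where $\sigma$ ranges over permutations.

\begin{lemma}\label{lem:limit}
Assume the model of Section \ref{sec:given} and conditions 1 and 2. Then $G(h,\beta)$ is jointly continuous when soft partitions carry the weak topology of $L^2(\mu)^K$.

Say that $e$ and $h$ are $\epsilon$-close if $|d(e,c)-d(h,h^*)|\le\epsilon$ and, for all $k$ and $\beta$, the $k$th terms of $\bar R(e,\beta)$ and $G(h,\beta)$ differ by at most $\epsilon$. For every $\epsilon>0$, w.h.p.\ every $e$ is $\epsilon$-close to some $h$, every $h$ is $\epsilon$-close to some $e$, and $c$ is $\epsilon$-close to $h^*$.
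\end{lemma}

\begin{proof}
Fix $\delta\in(0,1)$. Choose a finite partition of the type space, refining the communities, such that the averages $P'$ and $\phi'$ of $P$ and $\phi$ over pairs of cells satisfy
\[
\iint\left(|P-P'|+\|\phi-\phi'\|_2\right)d\mu\,d\mu\le\delta .
\]
Discard null cells, and define $H'$ like $H$ with $P'$ and $\phi'$. The weight is Lipschitz in $\phi$, uniformly in $\beta$, so $|H-H'|\le C\delta$. Also, $H'$ depends on $h_k$ only through the integrals $\int_\Gamma h_k\,d\mu$ over the cells $\Gamma$. So $H$ is a uniform limit of continuous functions. The $k$th term of $G$ is at most $\bar P\int h_k\,d\mu$, so $G$ is continuous also where a denominator vanishes.

Given $e$, let $h_k$ on a cell be the fraction of the nodes in that cell with label $k$. This maps $c$ to $h^*$. Given $h$, label the nodes in each cell $\Gamma$ in the proportions $\int_\Gamma h_k\,d\mu/\mu(\Gamma)$, up to rounding. In both cases the law of large numbers gives
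\begin{equation}\label{match}
n^{-1}|\{i\in\E_k:z_i\in\Gamma\}|=\int_\Gamma h_k\,d\mu+o_p(1).
\end{equation}
In particular $d(e,c)=d(h,h^*)+o_p(1)$.

Now make three replacements in $(n\lambda)^{-1}\sum_{i,j\in\E_k}A_{ij}W_{ij}(\beta_k)$. First replace $\phi$ by $\phi'$, at a cost of at most $C(n\lambda)^{-1}\sum_{i\ne j}A_{ij}\|(\phi-\phi')(z_i,z_j)\|_2$. The weights are now constant on pairs of cells, so by Lemma \ref{lem:count} we may replace $A_{ij}$ by $\rho_nP(z_i,z_j)$ at a cost of $o_p(1)$. Finally replace $P$ by $P'$, at a cost of at most $n^{-2}\sum_{i\ne j}|(P-P')(z_i,z_j)|$. By \eqref{match} the result is $H'(h_k,\beta_k)+o_p(1)$.

The first and third costs do not depend on $(e,\beta)$ and have mean at most $C\delta$. So with probability at least $1-C\sqrt\delta-o(1)$, all the numerators in $\bar R$ and $G$ differ by at most $C\sqrt\delta$. For any $\kappa>0$, the corresponding terms then differ by at most $C\sqrt\delta/\kappa+o_p(1)$ if $\int h_k\,d\mu\ge\kappa$. Otherwise both terms are at most $\bar P\kappa+o_p(1)$, by \eqref{small}. Choose $\kappa$ small in terms of $\epsilon$ and let $\delta\to0$.
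\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
If $d(e,c)\ge\delta$, the matrix $y$ of Lemma \ref{lem:reduce} is at distance at least $\delta$, in the maximum norm, from every permutation matrix. By Lemma \ref{lem:gap} and compactness, $\Delta$ is bounded below by a positive constant over such $y$ and all $x$. Lemma \ref{lem:reduce} and \eqref{E1} now give consistency.

By \eqref{near} and \eqref{E1}, $\hat\beta$ maximizes $\bar R(c,\cdot)$ up to $o_p(1)$, and so it does this for each term separately. Comparing with $\beta_k=0$ gives the first inequality in
\[
BP_{kk}\pi_k^2-o_p(1)\le\hat H_k\le UP_{kk}\pi_k^2+o_p(1).
\]
The second holds because all weights lie in $[L-o(1),U+o(1)]$. So the first hypothesis of Lemma \ref{lem:upper} holds with $\theta_{ab}=\theta^0_{ab}$ and with $g_{ab}(z_i,z_j)$ equal to $2U\pi_b^{-\alpha}$ for $j\in\CC_b$, to $-2L\pi_a^{-\alpha}$ for $j\in\CC_a$, and to zero otherwise. For this choice, $-\Lambda_{z,b}(t)$ is the expression in braces in \eqref{J0}. There are finitely many pairs $(a,b)$, so the second hypothesis holds for each $J'<J_0$ with some finite $T$. This proves the error bound. Exact recovery follows since $d(\hat e,c)<1/n$ implies $d(\hat e,c)=0$.

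It remains to show that $J_0>0$. The expression in braces in \eqref{J0} vanishes at $t=0$, where its derivative is
\[
\pi_a^{1-\alpha}P_{aa}(2L-\alpha U)+\pi_b^{1-\alpha}(\alpha BP_{bb}-2UP_{ab}).
\]
Under 3(a), the first term is positive by \eqref{wbounds} and the second is nonnegative. Under 3(b), the sum is at least $U\gamma-3(U-L)\bar P$, which is positive by \eqref{b}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
(i) The soft partitions form a weakly compact set, on which $G(h)$ and $d(h,h^*)$ are continuous. If $h^*$ is the only maximizer up to permutation, then $\sup\{G(h):d(h,h^*)\ge\delta\}<G(h^*)$ for each $\delta>0$. Lemma \ref{lem:limit} and \eqref{E1} give consistency. If $h^*$ is not a maximizer, then $\sup\{G(h):d(h,h^*)\le2\delta\}<\max G$ for some $\delta>0$. By Lemma \ref{lem:limit}, w.h.p.\ no labeling with $d(e,c)<\delta$ maximizes $R$.

(ii) By \eqref{near}, \eqref{E1} and Lemma \ref{lem:limit}, $G(h^*,\hat\beta)\to G(h^*)$ in probability. So $\hat\beta\to\beta^*$ in probability if $w<\infty$. If $w=\infty$, all weights tend to one. In both cases $W_{ij}(\hat\beta_k)=W(z_i,z_j;\beta_k^*)+o_p(1)$ and $\hat H_k=H_k^*+o_p(1)$. With $g_{ab}$ and $\theta_{ab}$ from Section \ref{sec:given}, it follows that
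\begin{equation}\label{score}
|s_{ib}-s_{ic_i}-X_{ib}|\le o_p(1)Y_i .
\end{equation}
For $t\ge0$ we have $\Lambda_{z,b}(t)\ge\pi_b(\inf P)(\ee^{2Lt}-1)-\bar P-t|\theta_{ab}|$, and $L>0$. So there is a $T$, independent of $z$ and $b$, such that $\Lambda_{z,b}(t)>t$ for $t>T$. The suprema defining $J$ are thus attained in $[0,T]$, and Lemma \ref{lem:upper} gives the upper bound.

For the lower bound, we first find many nodes whose score favors a wrong community, and then show that the estimator makes a comparable number of errors. Fix $\epsilon>0$ so small that $N_n=n\ee^{-(J+4\epsilon)\lambda}\to\infty$, and fix $\eta\in(0,1/2]$ with $2\eta T\le\epsilon$. There are $a\ne b$ and a set $\mathcal Z$ of types in community $a$, of positive measure, on which $\sup_{t\ge0}\{-\Lambda_{z,b}(t)\}\le J+\epsilon$. Let $\Lambda^*_{z,b}(x)=\sup_{t\in\mathbb R}\{tx-\Lambda_{z,b}(t)\}$. For $z\in\mathcal Z$,
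\begin{equation}\label{rate}
\inf_{x>\eta}\Lambda_{z,b}^*(x)\le\sup_{t\ge0}\{2\eta t-\Lambda_{z,b}(t)\}\le J+2\epsilon .
\end{equation}
The first inequality follows by taking $x=\max\{2\eta,\Lambda'_{z,b}(0)\}$. The second holds because the supremum is attained in $[0,T]$.

Fix $V_0\subset\CC_a$ of size $\lfloor n/\lambda^2\rfloor$. For $i\in V_0$, define $X_i'$ like $X_{ib}$ but with the sum restricted to $j\notin V_0$. Let $\mathcal F$ be generated by the types outside $V_0$. We realize these types, for all $n$, as initial segments of $K$ fixed i.i.d.\ sequences. Given $\mathcal F$, the $X_i'$ are i.i.d. Since $\rho_n\to0$, the strong law gives, for each $z$, almost surely
\[
\frac1\lambda\log\ep[\ee^{t\lambda X_i'}\mid\mathcal F,z_i=z]=\frac1\lambda\sum_{j\notin V_0}\log\left\{1+\rho_nP(z,z_j)\left(\ee^{tg_{ab}(z,z_j)}-1\right)\right\}-t\theta_{ab}\to\Lambda_{z,b}(t).
\]
This holds for all rational $t$, and then for all real $t$ by convexity.

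We use the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}: if $\lambda^{-1}\log\ep\,\ee^{t\lambda X}$ converges for all real $t$ to a finite differentiable function $\Lambda$, then $\liminf\lambda^{-1}\log\prb(X\in O)\ge-\inf_O\Lambda^*$ for every open set $O$. Apply it with $O=(\eta,\infty)$ and \eqref{rate}, and integrate over $z\in\mathcal Z$ using Fubini's theorem and Fatou's lemma. Almost surely, for all large $n$,
\[
\prb(X_i'>\eta\mid\mathcal F)\ge\ee^{-(J+3\epsilon)\lambda}.
\]
Since $|V_0|\ee^{-(J+3\epsilon)\lambda}/N_n\to\infty$, w.h.p.\ at least $6N_n$ nodes of $V_0$ have $X_i'>\eta$.

Given all types and all edges leaving $V_0$, each of these nodes has a neighbor in $V_0$ with probability at most $\bar P/\lambda$. By Markov's inequality, w.h.p.\ at least $3N_n$ of them have none, and for these $X_{ib}=X_i'$. Also $\prb(D_i>C_1\lambda)\le(\ee\bar P/C_1)^{C_1\lambda}$, so for a large constant $C_1$, w.h.p.\ at most $N_n$ nodes have $D_i>C_1\lambda$. Thus w.h.p.\ the set
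\[
\mathcal T=\{i\in V_0:X_{ib}>\eta,\ D_i\le C_1\lambda\}
\]
has at least $2N_n$ elements.

By Lemma \ref{lem:switch} with $l=b$ and by \eqref{score}, w.h.p.\ every $i\in\mathcal T\setminus S$ has $D_i(S)\ge\eta\lambda/(2C)$. As $|S\cup\mathcal T|=o_p(n)$, \eqref{small} gives
\[
\frac{\eta\lambda}{2C}|\mathcal T\setminus S|\le A(S\cup\mathcal T)\le o_p(1)\lambda|S\cup\mathcal T| .
\]
So w.h.p.\ $|\mathcal T\setminus S|\le|S\cup\mathcal T|/2$, and therefore $|S|\ge|\mathcal T|/2\ge N_n$. Since $\epsilon$ can be taken arbitrarily small, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
By Theorem \ref{thm2}(i), JCDC fails as soon as $G(h)>G(h^*)$ for some $h$.

(i) \emph{Merging.} Let $f_i=c_i$ and $\phi_{ij}=-M_\phi1\{f_i\ne f_j\}$. Then $G(h^*)=B\sum_a\pi_a^q$. Putting all nodes in one community with coefficient $-M_\beta$ gives the value $B\sum_a\pi_a^2+Ur(1-\sum_a\pi_a^2)$. This is larger if
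\[
\frac{Ur}B>\frac{\sum_a\pi_a^q-\sum_a\pi_a^2}{1-\sum_a\pi_a^2}.
\]
The right side equals $(K^\alpha-1)/(K-1)$ for uniform $\pi$ and tends to $\alpha/2$ as $\pi_1\to1$.

\emph{Splitting.} If $w<w_\alpha$, there are $y\in[1/2,1)$ and $x\in[0,M]$ with
\begin{equation}\label{split}
(1-\ee^{-x}/w)y^q+U(1-y)^q>1-m(y,x)/w .
\end{equation}
Let the $f_i$ be i.i.d.\ Bernoulli$(y)$, and set $M_\beta\phi(1,1)=x$, $M_\beta\phi(0,0)=-M$ and $M_\beta\phi(0,1)=x'$. We choose $x'\in[-M,M]$ so that
\begin{equation}\label{attain}
\min_{|s|\le1}\ep\,\ee^{-sM_\beta\phi}=m(y,x).
\end{equation}
If $y^2x\ge(1-y^2)M$, take $x'=-M$. The expectation is then the convex function of $s$ that defines $m$. Its derivative at zero is nonpositive, so \eqref{attain} holds. If $y^2x<(1-y^2)M$, then $m(y,x)=1$. In this case $\ep\phi$ is negative at $x'=-M$ and positive at $x'=M$. Choose $x'$ with $\ep\phi=0$, and \eqref{attain} follows from Jensen's inequality.

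Now let $\pi_1\to1$. By \eqref{attain}, $G(h^*)$ tends to $P_{11}$ times the right side of \eqref{split}. Partition the nodes by their feature instead, with coefficient $M_\beta$ for $f=1$ and $-M_\beta$ for $f=0$. The value of this partition tends to $P_{11}$ times the left side. So JCDC fails for $\pi_1$ close to one.

(ii) If $\phi\equiv0$, then $G=B(g_0-\Delta_0)$ in the notation of \eqref{identity}. Merging two communities with $P_{aa}+P_{bb}<2P_{ab}$ makes $\Delta_0$ negative, which proves the first claim. For $q=1$ and $w<\infty$, inequality \eqref{split} at $(y,x)=(1/2,M)$ reads $U>B$. So the splitting construction proves the second claim.

(iii) Condition 3 implies $L>0$, by \eqref{wbounds} or by \eqref{b} and $\gamma\le2\bar P$. Let $(a,b)$ attain the minimum in \eqref{J0}. Set $f_i=c_i$, except that each node of $\CC_a$ independently receives a special value $*$ with probability $\delta$. Let $M_\beta\phi$ equal $M$ on the pairs $(a,a)$ and $(*,b)$, equal $-M$ on $(*,a)$ and $(*,*)$, equal $\delta M$ on $(k,k)$ for $k\ne a$, and equal zero otherwise.

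For small $\delta$ we may take $\beta_k^*=M_\beta$ for all $k$, and this maximizer is unique if $w<\infty$. JCDC estimators are consistent by Theorem \ref{thm1}, so Theorem \ref{thm2}(ii) applies. At $z=(a,*)$, the function $g_{ab}(z,\cdot)$ is the one used in the proof of Theorem \ref{thm1}, and $\theta_{ab}\to\theta^0_{ab}$ as $\delta\to0$. The supremum over $t$ is attained in a bounded interval that does not depend on $\delta$. Hence $\sup_{t\ge0}\{-\Lambda_{z,b}(t)\}\to J_0$, and $J\le J_0+\epsilon$ for small $\delta$.
\end{proof}

\end{document}
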